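# Node-wise Coherence in Tightly-Connected Undirected Networks: Sharp Worst-Case Error and a Logarithmic Connectivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min, Pates and Mallada showed that, as connectivity grows, the transfer matrix of a heterogeneous linear network approaches a rank-one matrix built from the harmonic mean of the nodal dynamics. Their spectral-norm estimate controls the root-mean-square deviation of the nodes. We determine the deviation of the worst node. Consider undirected networks with nonnegative weights, at a frequency where the harmonic mean and the inverse nodal dynamics are bounded by fixed constants $M_1$ and $M_2$. Under inputs of amplitude at most one at each node, the worst-case deviation is
$$(1+o(1))\Big(M_1+\frac1{M_2}\Big)(n^\alpha-1),\qquad \alpha=\frac{1-\sqrt{1-M_2/\Lambda}}2,$$
as the size $n$ and the effective algebraic connectivity $\Lambda$ tend to infinity at any relative rate. Under the same bounds, $\Lambda\to\infty$ gives coherence in every $\ell_p$ norm with $1<p<\infty$, and only an exponentially small fraction of nodes can deviate by a fixed amount. Coherence of all nodes is guaranteed on all graphs if and only if $\Lambda/\log n\to\infty$. We also find exact asymptotics for a prescribed, compactly supported distribution of nodal dynamics.

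## I. Introduction

Large networks are often replaced by a single aggregate system for analysis and control design. This is justified when the nodes respond to disturbances in nearly the same way, a property known as coherence. For identical or proportional nodes, coherence can be studied by diagonalizing the graph Laplacian [4], [5]. For heterogeneous nodes, state-space methods establish approximate synchronization [6]–[8].

Min, Pates and Mallada [1], [2], following [3], gave a frequency-domain theory for heterogeneous networks. They proved that the transfer matrix lies within $O(1/\Lambda)$ of $\frac1n\bar g(s)\mathbf 1\mathbf 1^T$ in spectral norm, uniformly in $n$. Here $\bar g$ is the harmonic mean of the nodal transfer functions, and $\Lambda$ is the algebraic connectivity multiplied by the coupling gain. Coherent dynamics of this kind are also used in recent stability certificates for power systems [9].

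When disturbances act throughout the network, the spectral norm measures an average over nodes. Operating limits apply to each node separately, and for the worst node the spectral estimate gives only $O(\sqrt n/\Lambda)$. In this paper we find the true dependence on $n$. We keep the setting of [1, Lemma 4]: undirected graphs with nonnegative weights, and bounds on $\bar g$ and on the inverse nodal dynamics. Our contributions are as follows.

- We determine the worst-case mean deviation of the $k$ worst nodes, including its leading constant, as $\Lambda$ and $n/k$ grow (Theorem 1).
- We extend the size-independent estimate of [1] from $\ell_2$ to $\ell_p$, and find exactly for which $p\in(1,\infty)$ such an estimate exists (Theorem 2).
- We show that connectivity guarantees node-wise coherence and concentration exactly when it grows faster than $\log n$. Necessity holds for every choice of nodal dynamics obeying the bounds (Theorem 3, Corollary 4).
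- For a prescribed, compactly supported distribution of nodal dynamics, we compute the asymptotics of the worst error over graphs (Theorem 5). In particular, stable swing networks can become coherent in spectral norm while the response of one generator diverges.

Several ideas come from other fields. Worst-node performance measures are used in [10]. The order $\log n/\lambda_2$ is the classical bound on the mixing time of a random walk [11], and $L^p$ decay under a spectral gap is studied in [12]. The range of $p$ in Theorem 2 also occurs for Schrödinger semigroups with form-bounded potentials [13]. Our main tool, Lemma 3, is a reverse Hölder inequality proved with level sets, in the spirit of Talenti [14] and Chiti [15], but it uses only the spectral gap. We have not found that lemma or the resulting coherence estimates in the literature.

Section II sets up the problem. Sections III and IV treat a single frequency and sets of frequencies. Section V concerns dynamics concentration, Section VI applies the results to generator networks, and Section VII concludes.

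*Notation:* For $x\in\mathbb C^n$, let $\langle x\rangle=\frac1n\sum_i x_i$, $\|x\|_p=\langle|x|^p\rangle^{1/p}$ and $\|x\|_\infty=\max_i|x_i|$. Matrix norms are induced, so $\|\cdot\|_2$ is the spectral norm. We write $x^{[k]}$ for the mean of the $k$ largest values of $|x_i|$. Products, powers and inequalities of vectors are entrywise. Logarithms are natural and $\mathrm j=\sqrt{-1}$. For $p>1$ and $0<\varepsilon<1$, set
$$\kappa_p=\frac{4(p-1)}{p^2},\qquad \alpha(\varepsilon)=\frac{1-\sqrt{1-\varepsilon}}2 .$$
Thus $\alpha(\varepsilon)$ is the root of $4\alpha(1-\alpha)=\varepsilon$ in $(0,\frac12)$.

## II. Problem Setup

The network has $n\ge2$ nodes with scalar transfer functions $g_i(s)$, coupling dynamics $f(s)$ and Laplacian $L$. Its transfer matrix, coherent dynamics and coherence error are
$$T=\big(\operatorname{diag}\{g_i^{-1}\}+fL\big)^{-1},\qquad \bar g=\Big(\frac1n\sum_i g_i^{-1}\Big)^{-1},\qquad E=T-\frac1n\bar g\,\mathbf 1\mathbf 1^T .$$
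At a pole of $T$, its norms are taken to be infinite.

**Assumption 1.** The functions $g_i$ and $f$ are rational and proper, and $(Lx)_i=\sum_j c_{ij}(x_i-x_j)$ with $c_{ij}=c_{ji}\ge0$.

Fix $M_1,M_2>0$ with $K:=M_1M_2\ge1$, and let $\Lambda>M_2(1+K)$. Write $\lambda_2(L)$ for the second smallest eigenvalue of $L$.

**Definition 1.** A network is *admissible* at $s_0\in\mathbb C$ if $f(s_0)$ is finite and
$$|\bar g(s_0)|\le M_1,\qquad \max_i|g_i^{-1}(s_0)|\le M_2,\qquad |f(s_0)|\lambda_2(L)\ge\Lambda .$$

These are the hypotheses of [1, Lemma 4]. The first two force $K\ge1$, so that condition is no restriction. We use the constants
$$\beta=M_1+\frac1{M_2},\qquad \eta=\frac{(1+K)^2}{\Lambda-M_2(1+K)} .$$

When $s_0$ is fixed we omit it, and write $D=\operatorname{diag}\{g_i^{-1}\}$ and $a_i=g_i^{-1}/f$. An input $u$ produces the output $y=Tu$, the coherent output $\bar y=\bar g\langle u\rangle$, and the deviation $z=y-\bar y\mathbf 1=Eu$. These satisfy
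$$Lz+az=u/f-\bar y\,a. \tag{1}$$

### A. Motivating Example: Identical Nodes

Let $f=1$ and $a_i=a_0$ for all $i$, with $a_0\neq0$ and $\operatorname{Re}a_0>-\lambda_2(L)$. Then
$$E=\int_0^\infty e^{-a_0t}\Big(e^{-tL}-\frac1n\mathbf 1\mathbf 1^T\Big)dt .$$
In spectral norm the bracket decays on the time scale $1/\lambda_2$. In $\|\cdot\|_\infty$ it stays of order one until the random walk on the graph has mixed, which can take time of order $\log n/\lambda_2$. If $\operatorname{Re}a_0<0$, the factor $e^{-a_0t}$ grows to a power of $n$ during that time. This suggests both a logarithmic threshold and polynomial amplification below it.

### B. The Quantity of Interest

For $1\le k\le n$, define
$$W(n,k,\Lambda)=\sup\big\{(Eu)^{[k]}:\ \text{admissible networks on $n$ nodes},\ \|u\|_\infty\le1\big\}.$$
Then $W(n,1,\Lambda)$ is the worst value of $\|E\|_\infty$. If $T$ and $\bar g$ are stable, $\|E(\mathrm j\omega)\|_\infty$ is the largest steady-state deviation of a node from the coherent response, when every node receives a sinusoid of frequency $\omega$ and amplitude at most one.

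### C. Preliminaries

*1) The spectral-norm estimate.* We include a short proof of the known bound.

**Lemma 1** ([1, Lemma 4]). *For an admissible network, $D+fL$ is invertible and $\|E\|_2\le\eta$.*

*Proof.* Suppose $(D+fL)y=u$. Put $z=y-\bar g\langle u\rangle\mathbf 1$ and $x=y-\langle y\rangle\mathbf 1$. Since $\langle Dy\rangle=\langle u\rangle$, we have $z=x-\bar g\langle Dx\rangle\mathbf 1$, so $\|z\|_2\le(1+K)\|x\|_2$. Also
$$\Lambda\|x\|_2\le\|u-Dy\|_2\le(1+K)\|u\|_2+M_2\|z\|_2 .$$
Hence $\|z\|_2\le\eta\|u\|_2$. Taking $u=0$ gives $y=0$, which proves invertibility. ∎

*2) Two classical inequalities.* If $z_i\neq0$, nonnegativity of the weights gives Kato's inequality $(L|z|)_i\le\operatorname{Re}\big(\overline{z_i}(Lz)_i\big)/|z_i|$ [16]. If $z_i=0$, then $(L|z|)_i\le0$. With (1), we obtain
$$(L|z|)_i\le-\operatorname{Re}(a_i)|z_i|+\frac{|u_i|+K\|u\|_1}{|f|}. \tag{2}$$

For $r,t\ge0$ and $p>1$, Cauchy–Schwarz applied to $\int_r^t x^{p/2-1}dx$ gives the Stroock–Varopoulos inequality [17]
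$$(t-r)(t^{p-1}-r^{p-1})\ge\kappa_p(t^{p/2}-r^{p/2})^2. \tag{3}$$
Summing over edges shows that, for $v\ge0$,
$$\langle v^{p-1}Lv\rangle\ge\kappa_p\lambda_2(L)\big(\langle v^p\rangle-\langle v^{p/2}\rangle^2\big). \tag{4}$$

*3) Horn graphs.* Our extremal graphs have weights of the type found in the discrete Hardy inequality [18]. Given $1\le h<n$, $\lambda>0$ and $b\le\frac12$, put
$$N=n-h,\qquad c_l=4\lambda l(l-b)\quad(1\le l\le h).$$
The *horn* $H(h,\lambda,b)$ has a *tail* $\{1,\dots,h\}$ and a *core* of $N$ nodes. For $l<h$, nodes $l$ and $l+1$ are joined with weight $c_l$. Node $h$ is joined to each core node with weight $c_h/N$. Each pair of core nodes is joined with weight $\lambda/N$.

Let $L_H$ be the leading $h\times h$ block of its Laplacian, and let $x_\circ$ denote the mean of a vector $x$ over the core.

**Lemma 2.** *The horn has the following properties.*

1. *$L_H\succeq\lambda I$ and $\lambda_2(L)\ge\lambda$.*
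2. *For every $x\in\mathbb C^n$ and $k\le h$,*
$$x_k-x_\circ=\sum_{l=k}^h\frac1{c_l}\sum_{j\le l}(Lx)_j. \tag{5}$$
3. *Let $P_k=\prod_{l=k}^h(1-b/l)^{-1}$ on the tail and $P=1$ on the core. Then $LP=4\lambda b(1-b)P$ on the tail, and $LP=-4\lambda bh/N$ on the core.*

The proof is in Appendix A.

## III. Point-wise Coherence of Individual Nodes

Inequality (2) bounds $L|z|$ from above in terms of $|z|$. The following lemma limits how unevenly a vector with such a bound can be distributed.

**Lemma 3.** *Let $0<\sigma<\lambda\le\lambda_2(L)$, $\varepsilon=\sigma/\lambda$ and $\alpha=\alpha(\varepsilon)$. If $w>0$ and $Lw\le\sigma w$, then for $1\le k\le m\le n/2$,*
$$w^{[k]}\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\frac mk\Big)^\alpha w^{[m]} .$$

*Proof.* Label the nodes so that $w_1\ge\dots\ge w_n$. Put $r_j=w_j-w_{j+1}$ and $S_j=\sum_{i\le j}w_i$. Adding the first $j$ inequalities in $Lw\le\sigma w$ gives
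$$\sum_{i\le j<l}c_{il}(w_i-w_l)\le\sigma S_j. \tag{6}$$

Take real numbers $\Phi_0,\dots,\Phi_n$ with $\Phi_0=\Phi_n=0$, and define
$$\phi_j=\Phi_j-\Phi_{j-1},\qquad \psi_i=\sum_{j=i}^{n-1}\frac{r_j\Phi_j}{S_j},\qquad X=\sum_{j=1}^{n-1}\frac{r_j\Phi_j^2}{S_j}.$$
For $i<l$, Cauchy–Schwarz gives
$$(\psi_i-\psi_l)^2\le(w_i-w_l)\sum_{i\le j<l}r_j\Phi_j^2/S_j^2 .$$
Multiplying by $c_{il}$, summing, and using (6), we get $\psi^TL\psi\le\sigma X$. Moreover $\phi\perp\mathbf 1$ and $\phi^T\psi=X$, so $X^2\le\lambda^{-1}(\psi^TL\psi)\sum_j\phi_j^2$. Therefore
$$X\le\varepsilon\sum_{j=1}^n\phi_j^2. \tag{7}$$

Let $q=1/(1-\alpha)$, so that $\kappa_q=\varepsilon$. Choose
$$\Phi_j=\begin{cases}S_jS_k^{q/2-1},&0\le j\le k,\\ S_j^{q/2},&k\le j\le m,\\ S_m^{q/2}\,\dfrac{n-j}{n-m},&m\le j\le n.\end{cases}$$
Put $G_0=0$ and $G_j=\Phi_j^2/S_j$ for $j\ge1$. Dropping the terms of $X$ with $j>m$ and summing by parts gives
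$$X\ge\sum_{j=1}^m w_j(G_j-G_{j-1})-w_{m+1}S_m^{q-1}.$$
For $j\le k$, the summand equals $w_j^2S_k^{q-2}=\phi_j^2$. For $k<j\le m$, it equals $(S_j-S_{j-1})(S_j^{q-1}-S_{j-1}^{q-1})$, which is at least $\varepsilon\phi_j^2$ by (3).

The terms with $k<j\le m$ therefore cancel against the right side of (7). What remains is
$$(1-\varepsilon)\sum_{j\le k}\phi_j^2\le w_{m+1}S_m^{q-1}+\frac{\varepsilon S_m^q}{n-m}\le(1+\varepsilon)\frac{S_m^q}m .$$
Finally, $\sum_{j\le k}\phi_j^2\ge\Phi_k^2/k=S_k^q/k$. Raising the resulting inequality to the power $1/q=1-\alpha$ gives
$$k^\alpha w^{[k]}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{1-\alpha}m^\alpha w^{[m]},$$
which implies the claim. ∎

We apply this with $m$ close to $n/2$, where Lemma 1 controls the average.

**Lemma 4.** *Consider an admissible network. Suppose $0<\sigma<\Lambda/|f|$ and $\operatorname{Re}a_i\ge-\sigma$ for all $i$. Put $\varepsilon=\sigma|f|/\Lambda$ and $B=(1+K)/(\sigma|f|)$. Then for $\|u\|_\infty\le1$ and $1\le k\le n$,*
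$$z^{[k]}\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\frac nk\Big)^{\alpha(\varepsilon)}\big(B+\sqrt3\,\eta\big)-B. \tag{8}$$

*Proof.* Lemma 1 and Cauchy–Schwarz give $z^{[m]}\le\sqrt{n/m}\,\eta$ for every $m$. This already proves (8) for $k>n/2$.

By (2), the vector $w=|z|+B\mathbf 1$ satisfies $Lw\le\sigma w$. For $k\le n/2$, apply Lemma 3 with $\lambda=\Lambda/|f|$ and $m=\lfloor n/2\rfloor\ge n/3$. ∎

### A. The Worst-Case Error

In the rest of this section, $\alpha=\alpha(M_2/\Lambda)$.

**Theorem 1.** *Let $\Lambda>M_2(1+K)$ and $1\le k\le n$. For every $\delta\in(0,1]$,*
$$W(n,k,\Lambda)\ge\frac{\beta}{1+4\delta}\Big[\Big(\frac{\delta n}{8Kk}\Big)^\alpha-1\Big]. \tag{9}$$
*If $\Lambda\ge2M_2(1+K)$, then with $C=e^{40K}$,*
$$W(n,k,\Lambda)\le\beta\Big[\Big(\frac{Cn}k\Big)^\alpha-1\Big]. \tag{10}$$
*For fixed $M_1,M_2$, as $\Lambda\to\infty$ and $n/k\to\infty$ at any relative rate,*
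$$W(n,k,\Lambda)=(1+o(1))\,\beta\big[(n/k)^\alpha-1\big]. \tag{11}$$
*For each fixed $\Lambda>M_2(1+K)$, we have $W(n,1,\Lambda)=\Theta(n^\alpha)$ as $n\to\infty$.*

*Proof.* **Upper bound.** Take $\sigma=M_2/|f|$ in Lemma 4, so that $B=\beta$ and $\varepsilon=M_2/\Lambda$. If $\Lambda\ge2M_2(1+K)$, then $\varepsilon\le\frac14$ and $\eta\le4K\beta\varepsilon$. Thus
$$\log\Big[\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\frac{\sqrt3\eta}\beta\Big)\Big]\le3\varepsilon+7K\varepsilon\le40K\alpha,$$
and (10) follows from (8).

**Lower bound.** We may assume $\delta n>8Kk$, since otherwise (9) is trivial. Let $h=\lfloor\delta n/(2K)\rfloor$, so that $k\le h\le n/2$. Take $f=1$ and the horn $H(h,\Lambda,\alpha)$.

Use constant nodal gains, with $g_i^{-1}=-M_2$ on the tail and $g_i^{-1}=-d$ on the core, where
$$Nd=n/M_1-hM_2 .$$
Then $0<d\le M_2$ and $\bar g=-M_1$, so the network is admissible.

By Lemma 2, $LP=M_2P$ on the tail and $LP=-M_2h/((1-\alpha)N)$ on the core. The entries of $LP$ sum to zero, so $\sum_{j\le h}P_j=h/(1-\alpha)$. Set
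$$y=\beta P-M_2^{-1}\mathbf 1,\qquad u=(D+L)y .$$
On the tail, $u_i=1$. On the core, $y_i=M_1$ and
$$|u_i|=\frac{n-hK+(1+K)h/(1-\alpha)}{n-h}\le1+\frac{(K+3)h}{n-h}\le1+4\delta .$$
The coherent output is
$$\bar y=\bar g\langle Dy\rangle=M_1+\frac{K\beta}n\sum_{j\le h}(P_j-1)=M_1+\frac{K\beta h\alpha}{n(1-\alpha)}\le M_1+\beta\alpha .$$

For $j\le h$ we have $P_j\ge\exp(\alpha\sum_{l=j}^h1/l)\ge((h+1)/j)^\alpha$. Also $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$. Hence
$$z_j\ge\beta(P_j-\alpha-1)\ge\beta\big((1-\alpha)P_j-1\big)\ge\beta\Big[\Big(\frac{\delta n}{8Kj}\Big)^\alpha-1\Big]. \tag{12}$$
Using this for $j\le k$ and dividing $u$ by $1+4\delta$ proves (9).

**Asymptotics.** For fixed $c>0$ and $x=n/k>1$,
$$\frac{(cx)^\alpha-1}{x^\alpha-1}=1+\frac{c^\alpha-1}{1-x^{-\alpha}}=1+O\Big(\alpha+\frac1{\log x}\Big),$$
because $1/(1-e^{-t})\le1+1/t$ for $t>0$. Apply this to (9) and (10), and then let $\delta\to0$, to obtain (11). The statement for fixed $\Lambda$ follows from (8) and (9). ∎

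Since $\alpha\sim M_2/(4\Lambda)$, formula (11) describes three regimes as $n,\Lambda\to\infty$.

| Connectivity | Worst value of $\Vert E\Vert_\infty$ |
|---|---|
| $\Lambda/\log n\to\infty$ | $\sim(1+K)\log n/(4\Lambda)$ |
| $\Lambda/\log n\to c\in(0,\infty)$ | $\to\beta\,(e^{M_2/(4c)}-1)$ |
| $\Lambda/\log n\to0$ | $\sim\beta n^\alpha\to\infty$ |

In all three regimes the spectral-norm error tends to zero.

**Remark 1.** Let $\Lambda\ge2M_2(1+K)$, $\|u\|_\infty\le1$ and $t>0$. Applying (10) with $k$ equal to the number of nodes having $|z_i|\ge t$ gives
$$\frac1n\#\{i:|z_i|\ge t\}\le C\,(1+t/\beta)^{-1/\alpha},\qquad \frac1\alpha\ge\frac{4\Lambda}{M_2}-2 .$$
So the fraction of deviating nodes is exponentially small in $\Lambda$, uniformly in $n$. Lemma 1 alone gives $O(\Lambda^{-2})$. The constant $C$ has not been optimized, and (8) is the better form for numerical use.

### B. Size-Independent Bounds in $\ell_p$

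**Theorem 2.** *Let $1<p<\infty$ and $\Lambda>M_2(1+K)$. The norm $\|E\|_p$ is bounded over admissible networks of all sizes if and only if $\kappa_p\Lambda>M_2$, that is, $\alpha<1/p<1-\alpha$. In that case*
$$\|E\|_p\le\frac{1+K+\kappa_p\Lambda\eta}{\kappa_p\Lambda-M_2}. \tag{13}$$

*Proof.* Since $E=E^T$, conjugate exponents give the same norm. They also give the same $\kappa_p$. So assume $p\ge2$.

Let $\|u\|_p\le1$ and $v=|z|$. Multiply (2) by $|f|v_i^{p-1}$ and average. By (4) and Hölder's inequality,
$$\kappa_p\Lambda\big(\|v\|_p^p-\langle v^{p/2}\rangle^2\big)\le M_2\|v\|_p^p+(1+K)\|v\|_p^{p-1}.$$
Cauchy–Schwarz and Lemma 1 give $\langle v^{p/2}\rangle^2\le\langle v\rangle\langle v^{p-1}\rangle\le\eta\|v\|_p^{p-1}$. This proves (13) when $\kappa_p\Lambda>M_2$.

If $\kappa_p\Lambda\le M_2$, then $\alpha p\ge1$. For large $n$, take the network in (12) with $\delta=1$. Its input has $\|u\|_p\le5$, whereas
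$$\big\||z|+\beta\mathbf 1\big\|_p^p\ge\frac{\beta^p}{8K}\sum_{j\le n/(8K)}\frac1j\longrightarrow\infty .\qquad∎$$

Interpolation between conjugate exponents gives $\|E\|_2\le\|E\|_p$. Convergence in $\ell_p$ therefore implies the spectral-norm convergence of [1].

## IV. Uniform Coherence

We now let the network grow and work on a set of frequencies. Let $g_1,g_2,\dots$ be given. Write $T_n$, $\bar g_n$ and $E_n$ for the network formed by the first $n$ nodes with Laplacian $L_n$. The following assumption is that of [2, Theorem 11], without compactness and with the poles of $f$ excluded.

**Assumption 2.** The set $S\subset\mathbb C$ is nonempty, contains no pole of $f$, and satisfies $F:=\inf_S|f|>0$. On $S$, we have $|g_i^{-1}|\le M_2$ and $|\bar g_n|\le M_1$ for all $i$ and $n$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

1. *If $\lambda_2(L_n)\to\infty$, then $\sup_S\|E_n\|_p=O(1/\lambda_2(L_n))$ for each $1<p<\infty$.*
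2. *Let $\lambda_n>0$. Then $\sup_S\|E_n\|_\infty\to0$ for every sequence of graphs with $\lambda_2(L_n)\ge\lambda_n$ if and only if $\lambda_n/\log n\to\infty$. In that case the error is $O(\log n/\lambda_n)$.*

*Proof.* Part 1 follows from (13) with $\Lambda=F\lambda_2(L_n)$. Sufficiency and the rate in part 2 follow from (10) with $\Lambda=F\lambda_n$.

For necessity, fix $s_0\in S$. Let $x$ be a real vector with $\max x=-\min x=R>0$. The input $u=(D+fL)x$ produces the output $x$, which has $\ell_\infty$ distance at least $R$ from every constant vector. Hence, for every $v\in\mathbb C^n$,
$$\|T_n-\mathbf 1v^T\|_\infty\ge\frac R{M_2R+|f|\,\|Lx\|_\infty}. \tag{14}$$

Take the horn $H(h,\lambda_n,\frac12)$ with $h=\lfloor n/2\rfloor$. Let $x$ vanish on the core, with $x_k=\sum_{l=k}^h l/c_l$ on the tail. Then $Lx=1$ on the tail and $Lx=-h/N$ on the core, so $\|Lx\|_\infty=1$. Moreover,
$$x_1=\frac1{4\lambda_n}\sum_{l=1}^h\frac1{l-1/2}\ge\frac{\log(2h+1)}{4\lambda_n}\ge\frac{\log n}{4\lambda_n}.$$
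Applying (14) to $x-\frac12x_1\mathbf 1$ gives
$$\|T_n-\mathbf 1v^T\|_\infty\ge\Big(M_2+\frac{8|f(s_0)|\lambda_n}{\log n}\Big)^{-1}. \tag{15}$$
The right side tends to zero only if $\lambda_n/\log n\to\infty$. ∎

The graph in (15) does not depend on the nodal dynamics. Since $v$ is arbitrary, no other aggregate model with a common output avoids the threshold.

**Remark 2.** The logarithm also appears with equal edge weights. Let a connected graph have diameter $\ell$ and maximum weighted degree $\Delta$. Taking $x$ in (14) to be a centered graph distance gives $\|E\|_\infty\ge(M_2+2|f|\Delta/\ell)^{-1}$. On bounded-degree expanders with equal weights, $\Delta=O(\lambda_2)$ and $\ell=\Omega(\log n)$.

## V. Node-wise Dynamics Concentration in Large-scale Networks

### A. The Concentration Threshold

For independent, identically distributed nodes, [1, Lemma 6] gives conditions under which $\bar g_n$ converges uniformly in probability to $\hat g=(\mathbb E\,g_1^{-1})^{-1}$. The next result is the node-wise counterpart of [1, Theorem 12].

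**Corollary 4.** *Let the $g_i$ be random, and let Assumptions 1 and 2 hold almost surely with deterministic constants. Suppose $\sup_S|\bar g_n-\hat g|\to0$ in probability. Then*
$$\sup_S\big\|T_n-\tfrac1n\hat g\,\mathbf 1\mathbf 1^T\big\|_\infty\to0\quad\text{in probability}$$
*for every deterministic sequence of graphs with $\lambda_2(L_n)\ge\lambda_n$ if and only if $\lambda_n/\log n\to\infty$.*

*Proof.* The norm is at most $\|E_n\|_\infty+|\bar g_n-\hat g|$, so Theorem 3 gives sufficiency. Inequality (15) holds almost surely and gives necessity. ∎

### B. Exact Asymptotics for a Given Distribution of Nodes

Theorem 1 takes the worst case over both graphs and nodal dynamics. We now fix the dynamics and vary only the graph.

**Assumption 3.** The value $f=f(s_0)$ is finite and nonzero. The empirical distribution of $a_1,\dots,a_n$ converges weakly to a probability measure $\nu$. Its support $\mathcal A$ is compact and contains every $a_i$, and $\int a\,d\nu\ne0$.

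This holds almost surely for independent samples from a compactly supported law with nonzero mean. It implies $\bar g_n\to\hat g:=(f\int a\,d\nu)^{-1}$. Given $\lambda_n>0$, put
$$V_n=\sup\{\|E_n(s_0)\|_\infty:\lambda_2(L_n)\ge\lambda_n\},\qquad \tau_n=\frac{\log n}{4\lambda_n}.$$
The graph in this supremum may depend on the nodal dynamics. For $\tau\ge0$, define
$$J(\tau)=\sup_{a(\cdot)}\left\{\frac1{|f|}\int_0^1\big|e^{-\tau A(x)}\big|\,dx+|\hat g|\,\Big|\int_0^1a(x)e^{-\tau A(x)}dx\Big|\right\},$$
where $a(\cdot)$ ranges over step functions $[0,1]\to\mathcal A$ and $A(x)=\int_0^xa$.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold.*

1. *If $\tau_n\to\tau\in[0,\infty)$, then $V_n/\tau_n\to J(\tau)$. In particular, if $\lambda_n/\log n\to\infty$, then*
$$V_n\sim\Big(\frac1{|f|}+|\hat g|\max_{a\in\mathcal A}|a|\Big)\frac{\log n}{4\lambda_n}.$$
2. *If $\lambda_n\to\infty$, $\tau_n\to\infty$ and $\sigma:=\max_{a\in\mathcal A}(-\operatorname{Re}a)>0$, then*
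$$V_n=n^{(1+o(1))\sigma/(4\lambda_n)} .$$

The proof is in Appendix B. The function $a(\cdot)$ describes how the node types are ordered along the tail of a horn. The first term of $J$ comes from inputs applied along the tail. The second is the distortion of the coherent output as it passes through the tail.

## VI. Application: Synchronous Generator Networks

Consider the swing model
$$g_i(s)=\frac1{m_is+d_i},\qquad f(s)=\frac1s .$$
Let the pairs $(m_i,d_i)$ be independent samples from a law with compact support $Q\subset(0,\infty)^2$ and mean $(\bar m,\bar d)$. Let $m_*$ be the largest inertia in $Q$, and $d_*$ the smallest damping.

For $\operatorname{Re}s>0$, the Hermitian part of $D+fL$ is at least $d_*I$. So $T_n$ is stable, with spectral norm at most $1/d_*$, on every graph.

**Claim 1.** *Fix $s_0=\mathrm j\omega$ with $\omega>0$, and let $\lambda_n\to\infty$. The following hold almost surely.*

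1. *If $\lambda_n/\log n\to\infty$, then*
$$V_n\sim\Big(1+\max_{(m,d)\in Q}\frac{|\mathrm j\omega m+d|}{|\mathrm j\omega\bar m+\bar d|}\Big)\frac{\omega\log n}{4\lambda_n}.$$
2. *If $\lambda_n/\log n\to0$, then $V_n=n^{(1+o(1))m_*\omega^2/(4\lambda_n)}\to\infty$.*

*Proof.* Here $a_i=-m_i\omega^2+\mathrm jd_i\omega$, $|f|=1/\omega$ and $\hat g=1/(\mathrm j\omega\bar m+\bar d)$. Apply Theorem 5. ∎

For example, let $\lambda_n=\sqrt{\log n}$. The spectral-norm error tends to zero on all graphs with this connectivity. Yet on some of them, unit-amplitude disturbances drive one generator to amplitude $\exp\big((m_*\omega^2/4+o(1))\sqrt{\log n}\big)$. These graphs have widely varying line weights. The claim describes what algebraic connectivity alone can certify for the linear model, and is not a prediction for typical grids.

## VII. Conclusions

For undirected networks obeying the bounds of [1], growing connectivity gives coherence in every $\ell_p$ norm with $1<p<\infty$, and at all but an exponentially small fraction of nodes. A guarantee for every node needs connectivity growing faster than $\log n$. Formula (11) gives the worst-case error on both sides of this threshold.

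The estimates use nonnegative symmetric weights and stay away from the zeros and poles of $\bar g$. We have not determined the corresponding sharp bounds for general bounded inputs in the time domain.

## Appendix

### A. Proof of Lemma 2

For $l<h$, we have $\sum_{j\le l}(Lx)_j=c_l(x_l-x_{l+1})$. For $l=h$, the sum equals $c_h(x_h-x_\circ)$. Dividing by $c_l$ and adding proves (5).

Since $(l-b)P_l=lP_{l+1}$,
$$c_l(P_l-P_{l+1})=4\lambda b(l-b)P_l=4\lambda b\,lP_{l+1}.$$
Thus $(LP)_l=4\lambda b[(l-b)-(l-1)]P_l$ on the tail. On the core, $LP=-c_h(P_h-1)/N=-4\lambda bh/N$. This proves part 3.

For $b=\frac12$, part 3 shows that the positive vector $P'=(P_1,\dots,P_h)^T$ satisfies $L_HP'\ge\lambda P'$. The smallest eigenvalue of $L_H$ has a nonnegative eigenvector, because the off-diagonal entries are nonpositive. Pairing that eigenvector with $P'$ gives $L_H\succeq\lambda I$. Decreasing $b$ increases every $c_l$, so the same holds for all $b\le\frac12$.

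For real $x$, let $x'=(x_l-x_\circ)_{l\le h}$. Jensen's inequality on the edges from node $h$ to the core gives
$$x^TLx\ge x'^TL_Hx'+\lambda\sum_{i>h}(x_i-x_\circ)^2\ge\lambda\sum_{i=1}^n(x_i-x_\circ)^2\ge\lambda\sum_{i=1}^n(x_i-\langle x\rangle)^2 .$$
Hence $\lambda_2(L)\ge\lambda$. ∎

### B. Proof of Theorem 5

We need a smoothing estimate of the type studied in [12].

**Lemma 5.** *For $v\ge0$, $p\ge2$, $0<\theta<1$ and $t\ge0$,*
$$\|e^{-tL}v\|_\infty\le\|v\|_1/\theta+n^{1/p}e^{-(1-\theta)\kappa_p\lambda_2(L)t}\|v\|_\infty .$$

*Proof.* Put $v_t=e^{-tL}v$ and $w=(v_t-\theta^{-1}\|v\|_1\mathbf 1)_+$. The vector $v_t$ is nonnegative with mean $\|v\|_1$. So $w$ is supported on at most $\theta n$ nodes, and $\langle w^{p/2}\rangle^2\le\theta\langle w^p\rangle$.

Comparing edge by edge gives $\langle w^{p-1}Lv_t\rangle\ge\langle w^{p-1}Lw\rangle$. By (4),
$$\frac d{dt}\langle w^p\rangle=-p\langle w^{p-1}Lv_t\rangle\le-p(1-\theta)\kappa_p\lambda_2(L)\langle w^p\rangle .$$
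Integrate, and use $\|w\|_\infty\le n^{1/p}\|w\|_p$. ∎

In both parts of the theorem $\lambda_n\to\infty$. For large $n$ the networks are therefore admissible, with fixed $M_1,M_2$ and $\Lambda=|f|\lambda_n$, and $\eta=O(1/\lambda_n)$. In part 1, Lemma 1 and (10) give, uniformly over graphs and over $\|u\|_\infty\le1$,
$$\|z\|_2=O(\tau_n/\log n),\qquad\|z\|_\infty=O(\tau_n). \tag{16}$$
The expression defining $J$ is locally Lipschitz in $\tau$, uniformly in $a(\cdot)$, so $J$ is continuous. Its value at zero is $1/|f|+|\hat g|\max_{\mathcal A}|a|$.

**Part 1, upper bound.** Let $X_r$ be the Markov chain with generator $-L$. By (1) and the Feynman–Kac formula, for every $t>0$,
$$z_i=\mathbb E_i\int_0^te^{-\int_0^ra_{X_{r'}}dr'}\Big(\frac{u_{X_r}}f-\bar y\,a_{X_r}\Big)dr+\mathbb E_i\Big[e^{-\int_0^ta_{X_r}dr}z_{X_t}\Big].$$
Fix $\delta>0$ and take $t=(1+\delta)\tau_n$. Almost every path gives a step function $x\mapsto a_{X_{tx}}$ with values in $\mathcal A$. Since $|\bar y|\le|\hat g|+o(1)$, the first term has modulus at most $t(J(t)+o(1))$.

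The second term has modulus at most a constant times $\|e^{-tL}|z|\|_\infty$. Fix $p$ and $\theta$ with
$$\chi:=(1-\theta)(1-1/p)(1+\delta)>1 .$$
By Lemma 5 and (16),
$$\|e^{-tL}|z|\|_\infty\le\|z\|_1/\theta+n^{(1-\chi)/p}\|z\|_\infty=o(\tau_n).$$
Thus $\limsup V_n/\tau_n\le(1+\delta)J((1+\delta)\tau)$. Now let $\delta\to0$.

**Part 1, lower bound.** Fix step functions $a:[0,1]\to\mathcal A$ and $v:[0,1]\to\mathbb C$ with $|v|\le1$. Use the horn $H(h,\lambda_n,-1)$ with $h=\lfloor n/\log n\rfloor$, and put $\xi_j=\log j/\log n$.

Every neighborhood of a point of $\mathcal A$ eventually contains a fixed positive fraction of the $a_i$, and $h=o(n)$. We can therefore label the nodes so that
$$\max_{j\le h}|a_j-a(\xi_j)|\to0 .$$
Take $u_j=v(\xi_j)$ on the tail and $u=1$ on the core. Then $\bar y\to\hat g$.

Here $c_l=4\lambda_nl(l+1)$, so (5) becomes
$$z_k-z_\circ=\frac1{4\lambda_n}\sum_{j\le h}\Big(\frac1{\max(j,k)}-\frac1{h+1}\Big)(Lz)_j .$$
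By (1) and (16), $\|Lz\|_\infty$ is bounded and $|z_\circ|\le\sqrt2\|z\|_2=O(\tau_n/\log n)$. Thus $Z_k=z_k/\tau_n$ satisfies, uniformly in $k\le h$,
$$Z_k=\frac1{\log n}\sum_{j=k+1}^h\frac{u_j/f-\bar ya_j-\tau_na_jZ_j}{j}+o(1). \tag{17}$$

Let $\zeta$ solve $\zeta(x)=\int_x^1(v/f-\hat ga-\tau a\zeta)$. The integrand is piecewise Lipschitz, $\xi_h\to1$, and $\xi_j-\xi_{j-1}=(j^{-1}+O(j^{-2}))/\log n$. By convergence of Riemann sums, the numbers $\zeta(\xi_k)$ also satisfy (17). Hence, for a constant $C'$,
$$|Z_k-\zeta(\xi_k)|\le o(1)+\frac{C'}{\log n}\sum_{j=k+1}^h\frac{|Z_j-\zeta(\xi_j)|}j .$$
Since $\sum_{j\le h}1/j=O(\log n)$, the discrete Grönwall inequality gives
$$Z_1\to\zeta(0)=\int_0^1e^{-\tau A(x)}\Big(\frac{v(x)}f-\hat g\,a(x)\Big)dx .$$
The supremum of $|\zeta(0)|$ over $v$ and $a$ is $J(\tau)$. Therefore $\liminf V_n/\tau_n\ge J(\tau)$.

**Part 2.** Lemma 4 gives $V_n=O(n^{\alpha(\sigma/\lambda_n)})$, so $\log V_n\le(\sigma+o(1))\tau_n$.

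For the lower bound, use the same horn, with tail nodes chosen so that $\max_{j\le h}\operatorname{Re}a_j\le-\sigma+o(1)$. Take $u=0$ on the tail and $u=1$ on the core. By Lemma 1, $y_\circ\to\hat g\neq0$.

Put $A_H=\operatorname{diag}(a_1,\dots,a_h)$, $R=L_H^{-1}$ and $Y=R^{1/2}A_HR^{1/2}$. The tail equations are
$$(L_H+A_H)(y_1,\dots,y_h)^T=(0,\dots,0,c_hy_\circ)^T .$$
Cramer's rule for this tridiagonal system gives $y_1\det(L_H+A_H)=c_1\cdots c_h\,y_\circ$. The case $A_H=0$, $y=\mathbf 1$ shows that $\det L_H=c_1\cdots c_h$. Hence
$$y_1\det(I+Y)=y_\circ .$$

By (5), $\operatorname{tr}R=\sum_{l\le h}l/c_l=(1+o(1))\tau_n$. By Lemma 2, $\|R\|_2\le1/\lambda_n$. It follows that
$$\operatorname{Re}\operatorname{tr}Y\le-(\sigma-o(1))\tau_n,\qquad \operatorname{tr}(Y^*Y)\le\|A_H\|_2^2\,\|R\|_2\operatorname{tr}R=o(\tau_n).$$
Applying $x\le e^{x-1}$ to the eigenvalues of $(I+Y)^*(I+Y)$ gives
$$|\det(I+Y)|\le\exp\big(\operatorname{Re}\operatorname{tr}Y+\tfrac12\operatorname{tr}(Y^*Y)\big)\le e^{-(\sigma-o(1))\tau_n}.$$
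Since $\bar y$ is bounded and $\tau_n\to\infty$, we conclude that $V_n\ge|y_1-\bar y|\ge e^{(\sigma-o(1))\tau_n}$. ∎
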